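# Minimax Regret of Factored Adaptation for Non-stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored approaches to non-stationary reinforcement learning rest on the hypothesis that an agent should pay only for the mechanisms that change. We prove this for agents that know nothing about the latent change factors. Suppose that an episodic MDP has $N$ mechanisms, of which an unknown set of $m$ change, and that $L$ changes occur in $K$ episodes. We attain dynamic regret $\tilde O(\sqrt{K(m+1)(N+L)})$ without knowing $m$ or $L$. This is minimax optimal for $L\ge m\ge2$, and improves on the unfactored rate $\sqrt{KNL}$. For continuous changes we learn a separate time scale for every mechanism, with an optimal leading term. If the causal graph is also unknown and has bounded in-degree, that term grows only by a constant factor. We assume neither reachability of states nor separation between changes.

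## 1 Introduction

The environment of a long-lived agent changes, but rarely all at once. Feng et al. [1] capture this with Factored Non-stationary MDPs (FN-MDPs), in which each latent change factor acts on a few mechanisms and evolves at its own pace. Their experiments suggest that this structure speeds up adaptation, and they leave guarantees to future work.

Existing regret bounds do not explain the effect. With $N$ unknown parameters, $L$ changes and $K$ episodes, restart methods [2, 3] give bounds of the form $\sqrt{KNL}$, which charge every change for the whole model. One change every $N$ episodes makes them vacuous, even if only two parameters ever move.

To do better, the agent must discover what changes. It only observes the mechanisms that it visits. Moreover, the route to a changed mechanism can be blocked by other changed mechanisms, each visited too rarely to be tested before it changes again. We use a bet that wins whether the target has changed or its route is blocked, and whose winnings split exactly among the mechanisms. Our contributions are:

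- For **continuous changes**, a bound in which each mechanism contributes according to its own unknown speed and smoothness, even with an unknown causal graph (Theorem 1).
- For **discrete changes**, the bound $\sqrt{K(m+1)(N+L)}$, in which the model size and the number of changes add rather than multiply (Theorem 2). To our knowledge it is new even for multi-armed bandits.
- **Lower bounds** that match both terms of Theorem 2 and the leading term of Theorem 1 (Theorem 3).

## 2 Factored Non-stationary MDPs

**Definition 1.** An episode follows a known finite tree of decisions and *draws* of observed bits. Each draw is made by a known one of $N$ *mechanisms*, and no mechanism draws twice in an episode. Mechanism $u$ has a map $\sigma_u$ from histories to *contexts* in $[X]$. This map is unknown but belongs to a known list of $G$ candidates. In episode $k$ and context $a$, the bit equals 1 with probability $\sin^2\varphi_k(u,a)$, for an unknown *angle* $\varphi_k(u,a)\in[0,\pi/2]$. The return is a known function of the trajectory with values in $[0,1]$.

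**Generative environment model.** An FN-MDP with binary variables fits this definition in two ways.

- If the graph on the observed variables is known, a mechanism is a step, a variable and a configuration of its observed parents. Then $X=G=1$.
- If this graph is unknown with in-degree at most $\kappa$, a mechanism is a step and a variable. Then $X=2^\kappa$, and $G$ counts the candidate parent sets.

Larger alphabets are drawn bit by bit, and rewards in $[0,1]$ are randomly rounded. The angles are unknown functions of the change factors $\theta_j$. These are exogenous, so we condition on their path and treat the angles as fixed.

Let $\Pi$ be the set of deterministic policies, and let $V_k(\pi)$ be the expected return in episode $k$. We compete with an oracle that knows all angles:
$$\mathrm{Reg}=\mathbb E\sum_{k=1}^K\Big(\max_{\pi\in\Pi}V_k(\pi)-V_k(\pi_k)\Big).$$
We take $K\ge2$ to be a power of two, and call dyadic subintervals of $[K]$ *blocks*. The symbol $\lesssim$ hides factors polylogarithmic in $KNGX$.

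**Definition 2.** An interval $J$ is *regular* for $u$ if every $\varphi_\cdot(u,a)$ is within $|J|^{-1/2}$, on $J$, of a polynomial of degree at most $D=\log_2K$. The *time scale* $w_u$ is the largest length for which all blocks are regular for $u$. Let $m=|\{u:w_u<K\}|$. Let $L$ be the least number such that $[K]$ splits into $L+1$ *pieces*, each an interval regular for all mechanisms.

Subintervals of regular intervals are regular. Constant mechanisms have $w_u=K$, so $m$ is at most the number of mechanisms that change. Our algorithms are not given $w_u$, $m$ or $L$.

**Continuous changes.** The first result charges each mechanism at its own time scale.

**Theorem 1.** There is an algorithm that, in every environment, satisfies
$$\mathrm{Reg}\lesssim XK\sqrt{\sum_u\frac1{w_u}}+X\sqrt{KNG\big(1+mG+N(G-1)\big)}.$$
For a known graph the second term is $\sqrt{KN(m+1)}$.

**Corollary 1.** Measure time $t$ in episodes, so that step $h$ of $H$ in episode $k$ occurs at $t=k+h/H$. Let $\theta_j(t)=\vartheta_j(\omega_jt)$, where $\omega_j\le1$ and $\vartheta_j$ has Hölder $C^{\beta_j}$ norm at most 1, with $0<\beta_j\le\bar\beta$. Suppose that each mechanism depends on boundedly many factors, through angle functions with bounded derivatives up to order $\lceil\bar\beta\rceil$. If $\theta_j$ affects $N_j$ mechanisms, the first term of Theorem 1 can be replaced by
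$$XK\sqrt{\sum_jN_j\,\omega_j^{2\beta_j/(2\beta_j+1)}},$$
with a constant that depends on these bounds.

**Discrete changes.** If the factors are piecewise constant, $L$ is at most the number of episodes whose angles differ from those of the previous episode. A jump within an episode counts at most twice.

**Theorem 2.** Let $X=G=1$. There is an algorithm that, in every environment, satisfies
$$\mathrm{Reg}\lesssim\sqrt{K(m+1)(N+L)}.$$

Since $L$ counts regular pieces, this also covers jumps combined with drift. All proofs are in Appendix A.

## 3 Learning Which Mechanisms Change

Both algorithms are built from a *monitor*. It is *offered* some of the episodes, each with a nonempty set $\Pi_k\subseteq\Pi$. It either plays a policy from $\Pi_k$ or reports estimates of $V_k$ on $\Pi_k$.

Put $N'=NGX^2$ and $\Lambda=C_0\log^2(2KN')$, with $C_0$ a large constant. The monitor has an accuracy $r\in[1/(6\sqrt K),1/2]$, an audit rate $\varepsilon\in[1/(KN'),1/N']$ and a *floor* $w$. The floor is a power of two, and exceeds 1 only when $G=1$.

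**Hypotheses.** For each mechanism the monitor holds a *hypothesis* $(\hat\sigma_u,\hat w_u)$, made of a candidate map and a window. Hypotheses are tried in order: all candidates with window $K$, then all with window $K/2$, and so on. A mechanism whose window equals the floor is *frozen*.

**Interval estimates.** For each value $b$ of $\hat\sigma_u$, Lemma 3 provides an interval $C_k(u,b)$ of angles. It uses the draws recorded under the current hypothesis in the current block of length $\hat w_u$. A law is *admissible* if every draw uses an angle in its interval, possibly chosen as a function of the history.

Let $\hat P^\pi$ use the midpoints, and let $\ell_t$ be the length of the interval at draw $t$. Define
$$U_k(\pi)=\mathbb E_{\hat P^\pi}\min\Big\{1,\sum_t\ell_t^2\Big\}.$$
An offered episode is *uncertain* if $\max_{\Pi_k}U_k>r^2/\Lambda^3$.

**Audits.** A *target* $x=(u,\sigma,a,b)$ is the event that $u$ draws at a history where the candidate $\sigma$ equals $a$ and $\hat\sigma_u$ equals $b$. There are $N'$ targets. The *robust reach* of $x$ is
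$$v_{x,k}=\max_{\pi\in\Pi_k}\ \min_{Q\text{ admissible}}Q^\pi(x).$$
To *audit* $x$ is to play a maximizing policy. For each target $x$ and block $J$, draw an independent $\xi_{x,J}\in(0,1]$ with $\Pr(\xi_{x,J}\ge s)=\min\{1,\varepsilon/s\}$ for $s\le1$. Set
$$\lambda_{x,k}=\frac1{3\Lambda}\sum_{J\ni k}\xi_{x,J}.$$

**Bets.** Consider the polynomials of degree at most $D$ whose values on $J$ lie within $|J|^{-1/2}$ of $[0,\pi/2]$. Let $\mathcal N(J)$ be a $1/K$-net of this set in the sup norm on $J$, of size $O(K)^{D+1}$. Write $\bar f$ for $f$ clipped to $[0,\pi/2]$.

The run is divided into *phases*. Each starts with wealth 1. Half is kept in cash, and half is split equally among all *accounts* $(x,J,f)$ with $f\in\mathcal N(J)$.

When $x$ is audited in an episode $k\in J$, the account $(x,J,f)$ bets as follows. Let $\psi$ be the point of $C_k(u,b)$ nearest to $\bar f(k)$. Define the payoff $\Phi=g_{\psi,\bar f(k)}(o)$ if $x$ occurs with bit $o$, and $\Phi=1$ otherwise, with $g$ from Lemma 1. Let $W_t$ be the largest conditional expectation of $\Phi$ after $t$ draws over admissible laws. At each draw $t$ of an unfrozen mechanism, multiply the account by $W_t/W_{t-1}$.

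**Scores.** Each hypothesis starts with score 0. At every draw, the change in the logarithm of the total wealth is added to the score of the drawing mechanism's hypothesis. Scores persist across phases. Betting stops as soon as the wealth reaches 3 or a score reaches $\Lambda$, and a new phase starts in the next episode. A hypothesis whose score reached $\Lambda$ is replaced by the next one.

**Algorithm 1 (an offered episode).**

1. Toss a fair coin. If the episode is uncertain and the coin shows heads, *explore*: play a maximizer of $U_k$ and record its draws.
2. Otherwise audit at most one target, choosing $x$ with probability $\lambda_{x,k}$. Skip this step if $\sum_x\lambda_{x,k}>1$.
3. If nothing has been played, play any policy in $\Pi_k$ when the episode is uncertain. When it is not, report the values under $\hat P$.

Only step 1 records data. Audits therefore influence the intervals only by ending a phase.

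## 4 Online Model Estimation and Policy Optimization

An *$r$-predictor* has the same interface as a monitor. Its *cost* is the number of its plays plus the number of its reports that err by more than $r$ somewhere on $\Pi_k$.

We run one predictor for each $r=1/2,1/4,\dots$, down to the first value at most $K^{-1/2}$. Each episode is offered to the coarsest predictor with the set $\Pi$. If a predictor reports, the policies within $2r$ of its best estimate are offered to the next one. If all of them report, we play any surviving policy.

**Continuous changes.** The predictor is a monitor with floor 1 and
$$\varepsilon=\min\Big\{1/N',\ r^{-1}\sqrt{\hat n/(N'K)}\Big\}.$$
Initially $\hat n=1$. After $\hat n$ phases we double $\hat n$ and start a new monitor.

**Discrete changes.** The predictor runs *trials* with guesses $(\hat n,S)$, initially $(1,N)$. Put $B=\sqrt{KS}/r$. If $B\ge K$, it plays in every remaining offered episode. Otherwise let $w_0$ be the power of two in $[B\hat n/S,\,2B\hat n/S)$. For every $i\ge0$ with $q_i=2^{-i}\ge B/K$, it starts a new monitor with
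$$\text{accuracy } r/3,\qquad\text{floor } w_i=q_iw_0,\qquad\text{audit rate } \varepsilon_i=\frac B{NKq_i}.$$

Monitor $i$ is *awake* on each block of length $w_i$ independently with probability $q_i$. An episode is offered to the awake monitors in increasing order of $i$ until one plays. If none plays, the predictor returns the report of monitor 0. A report of monitor $i$ is a *disagreement* if it differs from that of monitor 0 by more than $2r/3$ on some policy.

A trial ends in either of two cases.

- **(i)** A monitor completes $\hat n$ phases. Then set $\hat n\leftarrow2\hat n$ and $S\leftarrow\max\{S,N\hat n\}$.
- **(ii)** A monitor $i$ exceeds $q_iB$ disagreements or $\Lambda^\gamma B$ uncertain episodes, where $\gamma$ is a large absolute constant. Then set $S\leftarrow2S$.

## 5 Evaluation

We evaluate the guarantees against lower bounds with $X=G=1$.

**Theorem 3.**

(a) Let $2\le m_0\le\min\{N,L_0\}$ and $m_0(N+L_0+1)\le K$. Every algorithm has
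$$\mathrm{Reg}\ge c\sqrt{Km_0(N+L_0)}$$
on some piecewise constant $N$-armed bandit with at most $m_0$ changing arms and at most $L_0$ changes.

(b) Fix $(\beta_j,\omega_j)_j$ as in Corollary 1, and assume that $\bar w_j:=\omega_j^{-2\beta_j/(2\beta_j+1)}\le K$. Every algorithm has
$$\mathrm{Reg}\ge\frac{c_{\bar\beta}\,K}{\sqrt{\log 2K}}\min\Big\{1,\sqrt{\textstyle\sum_j1/\bar w_j}\Big\}$$
on some such environment with all $N_j=1$. This holds even if it knows these parameters and which mechanism each factor drives.

Thus, up to logarithms, the minimax regret for discrete changes has two parts in this range. Finding the changing mechanisms costs $\sqrt{KNm}$, and tracking them costs $\sqrt{KmL}$. Once $L\ge N$, the search no longer affects the rate.

## 6 Related Work

**Non-stationary RL.** Randomly scheduled re-exploration gives prior-free bounds for bandits [4]. Wei and Luo [2] extend it to RL, and our audit schedule and awake blocks descend from this idea. Gerogiannis et al. [3] dispute a step in the analysis of [2], and obtain optimal tabular rates under reachability and separation assumptions. Both papers multiply $L$ by the model size, and our proofs use neither. Suk [5] adapts to unknown Hölder smoothness in bandits, with one smoothness class shared by all arms.

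**Factored MDPs.** Regret bounds for stationary factored MDPs exist for known [6] and unknown [7] graphs. Feng et al. [1] introduce FN-MDPs and study identifiability of the graph. We do not need to identify the change factors.

**Sparse mechanism shifts.** The principle that few mechanisms change is put forward in [8]. Maity et al. [9] study sparse changes in MDPs with known change times and independently sampled data. Azizi et al. [10] study bandits in which few arms are ever optimal, which is a different restriction.

**Tools.** Elimination across accuracies follows Auer [11], and the play-or-report interface resembles KWIK learning [12]. We also use robust dynamic programming [13], testing by betting [14] and estimation by pairwise tests [15]. Lemma 2 is a truncated form of Hellinger subadditivity [16]. The main new steps are Lemmas 4–6, which locate changes despite blocked routes.

## 7 Conclusions, Limitations and Future Work

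Factored adaptation lowers the minimax regret even when the structure of the non-stationarity must be learned. Our results are statistical: the algorithms search over all policies, and the logarithmic factors are large. We do not optimize the dependence on alphabet sizes. We also do not share information between mechanisms driven by one factor, so Corollary 1 need not be tight for large $N_j$.

Theorem 2 needs the observed graph and charges every jump to all $m$ changing mechanisms. If factor $j$ jumps $L_j$ times, we do not know whether a prior-free algorithm can reduce the tracking cost to $\sum_j\sqrt{KN_jL_j}$.

## Appendix A: Proofs

### A.1 Preliminaries

Positive constants $c,C$ do not depend on $C_0$. By Ville's inequality, a nonnegative supermartingale started at 1 reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. Consequently, for adapted $Y_t\in[0,b]$ with conditional means $\mu_t$, with probability at least $1-2e^{-\Lambda}$ all partial sums satisfy
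$$\sum Y_t\le2\sum\mu_t+b\Lambda,\qquad\sum\mu_t\le2\sum Y_t+2b\Lambda.\tag{1}$$
Our union bounds cover at most $e^{\Lambda/2}$ events in total, so failures add $O(1)$ to expected costs. We abbreviate this by "w.h.p."

We give each monitor its own independent bit for every $(k,u,a)$, which does not change the law of the interaction. A stopped monitor is imagined to keep running.

Let $p_\varphi$ be the law of a bit with angle $\varphi$. Then $\sum_o\sqrt{p_\varphi(o)p_\psi(o)}=\cos(\varphi-\psi)$. Hence $\|\sqrt{p_\varphi}-\sqrt{p_\psi}\|_2$ lies between $c|\varphi-\psi|$ and $|\varphi-\psi|$.

**Lemma 1.** For all angles $\psi,\psi'$ there is $g=g_{\psi,\psi'}:\{0,1\}\to[1/2,3/2]$ such that, for every $\varphi$,
$$\mathbb E_\varphi g\le1-c(\psi-\psi')^2+C(\varphi-\psi)^2,\qquad\mathbb E_\varphi g^{-1}\le1-c(\psi-\psi')^2+C(\varphi-\psi')^2.$$
If $\psi$ lies between $\varphi$ and $\psi'$, then $\mathbb E_\varphi g\le1-c(\psi-\psi')^2$.

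*Proof.* Take $g=1$ if $\psi=\psi'$. Otherwise let $p=\sin^2\psi$, $p'=\sin^2\psi'$ and $\mu=(p+p')/2$, and put
$$g(o)=1+\frac{(p'-p)(o-\mu)}{16\mu(1-\mu)},\qquad\Delta=\frac{(p'-p)^2}{\mu(1-\mu)}.$$
Then $|g-1|\le1/4$, and $\Delta$ is between 2 and 4 times $\|\sqrt{p_\psi}-\sqrt{p_{\psi'}}\|_2^2$. We have $\mathbb E_\psi g=1-\Delta/32$ and $\mathbb E_{\psi'}g=1+\Delta/32$. Under either law, $\mathbb E(g-1)^2\le\Delta/128$. Since $1/g\le1-(g-1)+2(g-1)^2$, we get $\mathbb E_{\psi'}g^{-1}\le1-\Delta/64$.

For $|h|\le1$ and any angle $\chi$, Cauchy–Schwarz gives
$$|\mathbb E_\varphi h-\mathbb E_\chi h|\le2|\varphi-\chi|\sqrt{\mathbb E_\chi h^2}+(\varphi-\chi)^2.$$
Apply this with $(h,\chi)=(g-1,\psi)$ and $(1/g-1,\psi')$, and use the AM–GM inequality. The last claim holds because $\mathbb E_\varphi g$ is monotone in $\varphi$. ∎

**Lemma 2.** Let $P,Q$ be trajectory laws under one policy, with history-dependent angles $\varphi_t,\psi_t$. Put $Y=\sum_t(\varphi_t-\psi_t)^2$ and $s=\mathbb E_Q\min\{1,Y\}$. Then $\|\sqrt P-\sqrt Q\|_2\le9\sqrt s$.

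*Proof.* Suppose first that $Y\le1$ always, and put $h=\|\sqrt P-\sqrt Q\|_2$. The measure $\sqrt{PQ}/\prod_t\cos(\varphi_t-\psi_t)$ has mass 1, and its denominator is at least $1-Y/2\ge1/(1+Y)$. Thus
$$h^2/2=1-\sum\sqrt{PQ}\le\sum Y\sqrt{PQ}\le s+h\sqrt s,$$
which gives $h\le3\sqrt s$.

In general, let $P'$ use $\varphi_t$ while the sum through draw $t$ is at most 1, and $\psi_t$ afterwards. Then $\|\sqrt{P'}-\sqrt Q\|_2\le3\sqrt s$. As $Q(Y>1)\le s$, it follows that $P'(Y>1)\le16s$. Since $P=P'$ on $\{Y\le1\}$, we have $\|\sqrt P-\sqrt{P'}\|_2^2\le32s$. ∎

A *memory* is a triple of a mechanism, a hypothesis and a block of that hypothesis's length, in use during some offered episode.

**Lemma 3.** The intervals can be chosen with the following properties.

(a) W.h.p., $\varphi_k(u,b)\in C_k(u,b)$ whenever $\hat\sigma_u=\sigma_u$ and the current block is regular for $u$.

(b) In every environment, the sum of $\ell_t^2$ over the draws recorded in one memory is $\lesssim X$.

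(c) Without recorded draws, the interval is $[0,\pi/2]$.

*Proof.* Fix a memory with block $J$ and a context $b$. Let $k'$ range over the earlier episodes with a recorded bit $o_{k'}$. Define
$$\Gamma(f,f')=\sum_{k'}\log g_{\bar f(k'),\bar f'(k')}(o_{k'}),\qquad \mathrm{lev}_k=\sup\Big\{f(k)^2:\deg f\le D,\ \sum_{k'}f(k')^2\le1\Big\}.$$
Let $\hat f$ minimize $\max_{f'}\Gamma(f,f')$, with $f,f'\in\mathcal N(J)$. The interval consists of the angles within $C(\Lambda\,\mathrm{lev}_k+1/|J|)^{1/2}$ of the clipped value of $\hat f(k)$. This gives (c).

For (a), take $f^*\in\mathcal N(J)$ within $2|J|^{-1/2}$ of the true angles. By Lemma 1 and Ville's inequality, w.h.p. for all $f$ and at all times,
$$\Gamma(f^*,f)\le\Lambda+C,\qquad\Gamma(f,f^*)\ge c\sum_{k'}(\bar f-\bar f^*)(k')^2-\Lambda-C.$$
The choice of $\hat f$ gives $\Gamma(\hat f,f^*)\le\Lambda+C$. Clipping moves values by at most $|J|^{-1/2}$, so $\sum_{k'}(\hat f-f^*)(k')^2\le C\Lambda$. The definition of $\mathrm{lev}_k$ now gives (a).

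For (b), consider the Gram matrix of the vectors $(1,k',\dots,k'^D)$. After $D+1$ records its determinant is a squared integer Vandermonde determinant, hence at least 1. Each later record multiplies it by $1+\mathrm{lev}_k$, and it never exceeds $K^{(2D+1)(D+1)}$. So $\sum\min\{1,\mathrm{lev}_k\}\lesssim1$ over the records. Sum over the $X$ contexts. ∎

### A.2 Analysis of the monitor

In this section the offers are fixed in advance. Call $x=(u,\sigma_u,a,b)$ a *true target*, and let $\delta_{x,k}$ be the distance from $\varphi_k(u,a)$ to $C_k(u,b)$. Every draw belongs to exactly one true target. With $P^\pi$ the true law in episode $k$, put
$$I_k=\sum_{x\text{ true}}v_{x,k}\,\delta_{x,k}^2,\qquad U^*_k(\pi)=\mathbb E_{P^\pi}\min\Big\{1,\sum_t\ell_t^2\Big\}.$$

**Lemma 4.** For every $\pi\in\Pi_k$,
$$\big\|\sqrt{P^\pi}-\sqrt{\hat P^\pi}\big\|_2^2\le C\Lambda^2\big(\min\{U_k(\pi),U_k^*(\pi)\}+I_k+N'e^{-\Lambda}\big).$$

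*Proof.* Let $R$ be either $P^\pi$ or $\hat P^\pi$, with angles $\rho_t$. Let $\delta_t$ be the distance associated with draw $t$, and put $y_t=\ell_t+\delta_t$. Every admissible angle $\psi_t$ satisfies $|\rho_t-\psi_t|\le y_t$.

Call an outcome $o$ *rare* if $\sqrt{p_{\rho_t}(o)}<8\Lambda y_t$. Let $\tau$ be the first draw $t$ whose outcome is rare or for which $\sum_{s\le t}y_s^2>\Lambda^{-2}$. Set $\tau=\infty$ if there is none.

Fix an admissible law $Q$ under $\pi$. For a possible outcome that is not rare, $z=p_{\psi_t}(o)/p_{\rho_t}(o)-1$ satisfies $|z|\le1/(2\Lambda)$ and $p_{\rho_t}(o)z^2\le5y_t^2$. Hence $(1+z)^{-\Lambda}\le1-\Lambda z+C\Lambda^2z^2$. For a rare outcome, $|p_{\psi_t}(o)-p_{\rho_t}(o)|\le17\Lambda y_t^2$. The differences $p_{\psi_t}(o)-p_{\rho_t}(o)$ sum to zero, so
$$\mathbb E_{\rho_t}\big[(p_{\rho_t}/p_{\psi_t})^\Lambda\,\mathbf 1\{\text{not rare}\}\big]\le\exp(C\Lambda^2y_t^2).$$

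Let $A_x$ be the set of histories that end just before a draw $t\le\tau$ belonging to $x$. Optional stopping gives $\mathbb E_R[(R/Q)^\Lambda;A_x]\le e^C$, where $R/Q$ is the likelihood ratio of the history. Splitting according to whether $R/Q\le3$ yields
$$R(A_x)\le3Q(x)+e^{C-\Lambda}.$$
For each $x$, choose $Q$ to minimize $Q(x)$, so that $Q(x)\le v_{x,k}$. Then
$$\mathbb E_R\sum_{t\le\tau}\delta_t^2=\sum_{x\text{ true}}R(A_x)\delta_{x,k}^2\le3I_k+CN'e^{-\Lambda}.$$
Therefore $s:=\mathbb E_R\min\{1,\sum_{t\le\tau}y_t^2\}$ satisfies
$$s\le2\,\mathbb E_R\min\Big\{1,\sum_t\ell_t^2\Big\}+6I_k+CN'e^{-\Lambda}.$$

Stopping because of the sum has probability at most $\Lambda^2s$. A draw is rare with conditional probability at most $128\Lambda^2y_t^2$, so stopping while the sum is at most $\Lambda^{-2}$ has probability at most $128\Lambda^2s$. Thus $\mathbb E_R\min\{1,\sum_ty_t^2\}\le130\Lambda^2s$. The angles of $P^\pi$ and $\hat P^\pi$ differ by at most $y_t$, so Lemma 2 concludes the proof for either choice of $R$. ∎

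Call an offered episode *inaccurate* if it is not uncertain and some value under $\hat P$ errs by more than $r$ on $\Pi_k$. Call it *exposed* if $I_k\ge r^2/\Lambda^6$. Let $h$ be the distance in Lemma 4. The value error is at most $h$, and $U_k\le2U_k^*+2h^2$. For large $C_0$, Lemma 4 therefore gives two facts.

- **(E1)** Every inaccurate episode is exposed.
- **(E2)** In an uncertain episode that is not exposed, the maximizer of $U_k$ has $U_k^*\ge r^2/\Lambda^6$.

A hypothesis is *right* if $\hat\sigma_u=\sigma_u$ and $\hat w_u\le w_u$. Over all mechanisms, at most
$$n_*=N(G-1)+mG\log_2K$$
hypotheses precede the first right ones.

**Lemma 5.** W.h.p., no right hypothesis is replaced, and the number of phases is $\lesssim1+n_*$.

*Proof.* Each ratio $W_t/W_{t-1}$ lies in $[1/3,3]$. By the backward recursion for $W$, its conditional mean is at most 1 whenever the true angle lies in its interval. Both properties pass to the ratio of total wealths, which is a convex combination of such ratios and 1.

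Multiply these wealth ratios over the draws made under right hypotheses whose intervals contain the true angle. This gives a supermartingale, for one mechanism or for all together. By Lemma 3(a), w.h.p. it includes every draw under a right hypothesis. So w.h.p. each right score, and also their sum, stays below $\Lambda$.

Hence at most $n_*$ other hypotheses are ever held, each with score at most $\Lambda+\log3$. At most $n_*$ phases end through a score. Suppose that $n_1$ phases end with wealth at least 3. Wealth never falls below $1/2$, and the sum of all scores equals the sum over phases of the final log-wealth. Therefore
$$n_1\log3-(n_*+1)\log2\le\Lambda+n_*(\Lambda+\log3).\qquad∎$$

Call an episode *clean* if $w=1$, or if its block of length $w$ is regular for all mechanisms. By Lemma 3, w.h.p. the intervals of frozen mechanisms contain the true angles in clean episodes.

**Lemma 6.** Let $\mathcal G$ be a fixed set of clean episodes. For each $u$ whose first hypothesis is not right, fix disjoint blocks that lie in $\mathcal G$, are regular for $u$, and cover the offered episodes of $\mathcal G$. Let $M$ be the total number of these blocks. W.h.p., for every $n$, during the first $n$ phases:

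(a) the number of inaccurate episodes in $\mathcal G$ is $\lesssim T:=r^{-2}(n/\varepsilon+X^2M)$;

(b) the number of uncertain episodes in $\mathcal G$ is $\lesssim T+r^{-2}XM'$, where $M'$ counts the memories used.

Also, the expected number of audits is $\lesssim N'\varepsilon$ per offered episode.

*Proof.* The last claim follows from $\mathbb E\xi_{x,J}=\varepsilon(1+\log(1/\varepsilon))$. The same identity and (1) show that w.h.p. $\sum_x\lambda_{x,k}\le1$ for all $k$.

*Step 1: a run without audits.* Fix a phase that starts at $k_0$ and condition on the past. The *shadow run* keeps the current hypotheses forever and performs only step 1 of Algorithm 1, with the same coins and bits. Its intervals and explorations agree with the real ones throughout the phase. It is independent of the variables $\xi_{x,J}$ with $J\subseteq[k_0,K]$, which are also independent of the past.

In each mechanism's family, discard the blocks before $k_0$. If a block contains $k_0$, replace it by at most $\log_2K+1$ blocks that partition its part from $k_0$ on. Pair every resulting block $J$ with each true target $x$ of that mechanism. Let $Z_{x,J}(\tau)$ be the sum of $v_{x,k}\delta_{x,k}^2$ in the shadow run over offered, non-exploring episodes $k\in J$ with $k\le\tau$.

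*Step 2: enough audits end the phase.* We claim that w.h.p., if $\xi_{x,J}Z_{x,J}(\tau)\ge\Lambda^3$ for some pair, then the phase ends by episode $\tau$.

Take $f\in\mathcal N(J)$ within $2|J|^{-1/2}$ of the true angles of $x$, and consider the account $(x,J,f)$. Under every admissible law, an audit reaches $x$ with probability at least $v_{x,k}$. The last part of Lemma 1 thus gives
$$W_0\le1-c\,v_{x,k}\operatorname{dist}\big(\bar f(k),C_k(u,b)\big)^2.$$
Under the true law, Lemma 1 gives $\mathbb E\Phi^{-1}\le1+C/|J|$, *whatever the true probability of reaching $x$*. The squared distance above is at least $\delta_{x,k}^2/2-4/|J|$. Hence
$$\mathbb E[W_0/\Phi]\le1-c\,v_{x,k}\delta_{x,k}^2+C/|J|.$$

Each offered, non-exploring episode of $J$ audits $x$ with probability at least $\xi_{x,J}/(3\Lambda)$. By Ville's inequality in the real run, w.h.p. as long as the phase lasts,
$$\sum_{\text{audits of }x\text{ in }J\text{ up to }\tau}\log(\Phi/W_0)\ge c\,\xi_{x,J}Z_{x,J}(\tau)/\Lambda-C-\Lambda.$$
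The account omits the ratios of frozen mechanisms. Since $J$ is clean, Ville's inequality bounds their product by $e^\Lambda$ w.h.p. If the phase lasted beyond $\tau$, the account would have grown by a factor of at least $\exp(c\Lambda^2-C-2\Lambda)\ge e^\Lambda$. The wealth would then exceed 3, a contradiction.

*Step 3: the schedule supplies the audits.* Call a pair *heavy* at $\tau$ if $Z_{x,J}(\tau)\ge\Lambda^3$. Let $\tau$ be the first time, if any, at which the heavy pairs have total $Z$ at least $\Lambda^4/\varepsilon$. This time depends only on the shadow run. Given that run, each heavy pair meets the condition of Step 2 independently, with probability $\min\{1,\varepsilon Z_{x,J}(\tau)/\Lambda^3\}$. The probability that none does is at most $e^{-\Lambda}$.

So w.h.p. the phase ends by $\tau$. Sum $I_k$ over the offered, non-exploring episodes of $\mathcal G$ in the phase, omitting its last episode. Mechanisms whose first hypothesis is right contribute zero, by Lemmas 3 and 5. The sum is therefore at most
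$$\Lambda^4/\varepsilon+\Lambda^3\cdot\#\{\text{pairs that meet the phase}\}.$$
Over $n$ phases there are $\lesssim X^2(M+nN)$ such pairs, and $X^2N\le1/\varepsilon$. Thus $\lesssim T$ non-exploring episodes of $\mathcal G$ are exposed.

*Step 4: counting.* Exposure is determined before the coin toss, and the monitor explores with probability at most $1/2$. By (1), $\lesssim T$ episodes of $\mathcal G$ are exposed in total. With (E1) this proves (a).

By (E2), in each remaining uncertain episode the recorded value of $\min\{1,\sum_t\ell_t^2\}$ has conditional mean at least $r^2/(2\Lambda^6)$. These values sum to $\lesssim XM'$ by Lemma 3(b). Now (1) proves (b). ∎

### A.3 Upper bounds

**Lemma 7.** Suppose that, for every fixed sequence of offers, each $r$-predictor has expected cost $\lesssim\sqrt{KS_*}/r+S_*/r^2$, where $S_*\ge1$. Then $\mathrm{Reg}\lesssim\sqrt{KS_*}$.

*Proof.* Finer predictors never influence coarser ones. Conditioning on the coarser ones therefore fixes a predictor's offers.

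In a given episode, let $r$ be the first accuracy whose predictor plays or errs. Its set contains an optimal policy and the policy that is played, and all its members are $8r$-optimal. If there is no such $r$, the regret of the episode is at most $4/\sqrt K$. Costs are also at most $K$, so each of the $O(\log K)$ accuracies contributes
$$\lesssim\sqrt{KS_*}+\min\{S_*/r,\,Kr\}\le2\sqrt{KS_*}.\qquad∎$$

**Proof of Theorem 1.** By Lemma 5, w.h.p. $\hat n\lesssim1+n_*$, so $\lesssim1$ monitors are started. Apply Lemma 6 with $\mathcal G=[K]$ and the blocks of length $w_u$. Then $M\le\sum_uK/w_u$. Windows never fall below $w_u$, so $M'\le\sum_uK/w_u+\hat n$. The expected cost of one monitor is
$$\lesssim N'\varepsilon K+\frac{\hat n}{\varepsilon r^2}+\frac{X^2}{r^2}\sum_u\frac K{w_u}\lesssim\frac{\sqrt{KS_*}}r+\frac{S_*}{r^2},$$
where $S_*=N'(1+n_*)+X^2\sum_uK/w_u$. Apply Lemma 7. ∎

**Proof of Corollary 1.** Put $s=\lceil\bar\beta\rceil$. We may assume $D\ge s^2$, since otherwise $K$ is bounded. Fix $u$. Let $w$ be the largest power of two that is at most $K$ and at most $\omega_j^{-2\beta_j/(2\beta_j+1)}$ for every factor $j$ affecting $u$. Then $(\omega_jw)^{\beta_j}\le w^{-1/2}$.

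On a block of length $w$, each such $\theta_j$ is within $Cw^{-1/2}$ of a Taylor polynomial of degree below $s$. It also varies by at most $Cw^{-1/(2s)}$. Expand the angle function to degree $s-1$ and substitute these polynomials. The result has degree at most $s^2$ and error at most $Cw^{-1/2}$. Blocks shorter by a constant factor are therefore regular, so $w_u\ge cw$. Hence
$$\sum_u1/w_u\le CN/K+C\sum_jN_j\omega_j^{2\beta_j/(2\beta_j+1)}.$$
The contribution of $N/K$ is absorbed by the second term of Theorem 1. ∎

**Proof of Theorem 2.** Put $S_*=(m+1)(N+L)$. By Lemma 5, w.h.p. $\hat n\lesssim m+1$ throughout. Also $S\ge N\hat n$ always.

Consider a trial with $B<K$. Its parameters satisfy $\hat n/r^2\le w_i\le K$ and $1/(NK)\le\varepsilon_i\le1/N$, and the last floor is below $4\hat n/r^2$. Moreover,
$$\frac N{r^2}\le B,\qquad\frac{\hat nK}{r^2w_0}\le B\le\frac{2\hat nK}{r^2w_0}.\tag{2}$$
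Later monitors never influence earlier ones. So Lemma 6 applies to monitor $i$ after conditioning on the earlier monitors and on its awake blocks.

*One monitor.* Let $\mathcal G$ be the union of the blocks of length $w_i$ that lie within one of the $L+1$ pieces. Its complement has at most $Lw_i$ episodes. By (1), $\lesssim q_i(Lw_i+w_0)$ of those are awake, and $\lesssim K/w_0$ blocks are awake in total.

We can cover the offers in $\mathcal G$ by its awake blocks. We can also use the maximal blocks of length at least $w_i$ within the pieces. Hence $M\lesssim m\min\{K/w_0,L+1\}$.

At most $\hat n$ mechanisms change hypothesis in $\hat n$ phases, and each of their memories contains an awake block. Thus $M'\lesssim N+\hat nK/w_0$, and $M'/r^2\lesssim B$ by (2). Define
$$\Delta_i=Lw_i+w_0+\frac{B\hat nN}S+\frac m{r^2}\min\Big\{\frac K{w_i},\frac{L+1}{q_i}\Big\}.$$
The third term equals $\hat n/(\varepsilon_iq_ir^2)$. By Lemma 6, in the first $\hat n$ phases of monitor $i$,
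$$\#\text{inaccurate}\lesssim q_i\Delta_i,\qquad\#\text{uncertain}\lesssim q_i\Delta_i+B,\qquad\mathbb E\,\#\text{audits}\lesssim B.\tag{3}$$

*The guess $S$ stays small.* From $w_i\le w_0<2B\hat n/S$ and $q_i\ge B/K$ we get $\Delta_i\lesssim BS_*/S$. A disagreement requires an inaccurate episode of monitor $i$, or an inaccurate episode of monitor 0 during which $i$ is awake. By (1) and (3), there are $\lesssim q_iBS_*/S$ disagreements.

Choose $\gamma$ so that the term $B$ in the uncertain count of (3) contributes at most $\Lambda^\gamma B/2$. Then w.h.p. case (ii) never occurs once $S$ exceeds a polylogarithmic multiple of $S_*$. Hence $S\lesssim S_*$ and $B\lesssim\sqrt{KS_*}/r$ throughout, and there are $\lesssim1$ trials.

*Every trial is cheap, even with wrong guesses.* A trial with $B\ge K$ costs at most $B$. In any other trial, case (ii) and (3) bound the expected number of plays by $\lesssim B$. It remains to count the wrong reports. Put
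$$w^\circ=\frac1r\sqrt{\frac{K(m+1)}{L+1}}.$$
If $w_0\le w^\circ$, or if monitor 0 is the only monitor, then $w_0\le w^\circ+4\hat n/r^2$. By (3), the number of wrong reports is $\lesssim\Delta_0\lesssim\sqrt{KS_*}/r+S_*/r^2$.

Otherwise let $i\ge1$ be the first monitor with $w_i\le w^\circ$, or the last monitor if there is none. Then $w^\circ/2<w_i\le w^\circ+4\hat n/r^2$. Let $E$ be the set of offered episodes in which none of the monitors $0,\dots,i-1$ plays and monitor 0 errs by more than $r$. This set contains all wrong reports of the trial and is independent of the awake blocks of monitor $i$.

In an awake episode of $E$, monitor $i$ plays, is inaccurate or disagrees. Apply (1) to the awake blocks, with $b=w_i$, and use (3) and the limits in case (ii). The expected number of episodes of $E$ in the trial is
$$\lesssim w_0+\Delta_i+\frac B{q_i}\lesssim B+Lw_i+\frac{(m+1)K}{r^2w_i}\lesssim\frac{\sqrt{KS_*}}r+\frac{S_*}{r^2}.$$
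Here (2) gave $B/q_i\le2\hat nK/(r^2w_i)$. Sum over the trials and apply Lemma 7. ∎

### A.4 Lower bounds

**Proof of Theorem 3(a).** We use the bound established in the proof of [17, Theorem 5.1]. Take $A\ge2$ Bernoulli arms and $n\ge A$ rounds. Give a uniformly random arm mean $1/2+c\sqrt{A/n}$ and the others mean $1/2$. Then every algorithm has expected regret $\Omega(\sqrt{An})$. Extra arms of known mean $1/2$ do not help, since they can be simulated.

Split $[K]$ into $T$ segments of length at least $\lfloor K/T\rfloor$, and draw an independent instance on each. The regret is $\Omega(\sqrt{KAT})$. The choices $(A,T)=(N,m_0)$ and $(A,T)=(m_0,L_0+1)$ each change at most $m_0$ arms, with at most $L_0$ changes. Take the larger of the two bounds. ∎

**Proof of Theorem 3(b).** By the pigeonhole principle, there are a power of two $w$ and $n$ factors with $\bar w_j\in[w,2w)$ and
$$\frac nw\ge\frac{\sum_j1/\bar w_j}{1+\log_2K}.$$
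If $n>w$, keep only $w$ of them. Set all other factors to zero.

The agent chooses signs $\alpha_1,\dots,\alpha_n$. Mechanism $j$ then draws a sign $s_j$ with angle $\pi/4+\theta_j/2$, so that $\mathbb Es_j=\sin\theta_j$. The return is the known terminal reward
$$\tfrac12+\tfrac12\sin\Big(n^{-1/2}\sum_j\alpha_js_j\Big).$$

Let $\chi$ be a smooth $[0,1]$-valued function, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. On each block of length $w$, set $\theta_j(t)=\eta_j\delta\,\chi((t-t_0)/w)$. Here $t_0$ is half an episode before the block's first draw, the $\eta_j$ are fresh uniform signs, and $\delta=c_{\bar\beta}w^{-1/2}$. We have $\omega_jw\le1$ and $(\omega_jw)^{\beta_j}\ge2^{-\bar\beta}(2w)^{-1/2}$. The Hölder constraints therefore hold if $c_{\bar\beta}$ is small.

In at least half of the episodes $\chi=1$. Multiplying characteristic functions shows that the value there is
$$\tfrac12+\tfrac12\rho^n\sin\Big(\zeta\sum_j\alpha_j\eta_j\Big),\qquad\zeta=\arctan\big(\sin\delta\,\tan n^{-1/2}\big),$$
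where $\rho\ge\cos n^{-1/2}$ does not depend on the signs. Thus $\rho^n\ge1/2$. Since $n\zeta\le1$ and $\zeta\ge c\delta/\sqrt n$, each wrong sign costs at least $c\delta/\sqrt n$.

The observations in a block have Kullback–Leibler divergence at most $Cw\delta^2\le1/2$ between $\eta_j=1$ and $\eta_j=-1$. By Pinsker's inequality, $\alpha_j\ne\eta_j$ with probability at least $1/4$. The regret is therefore at least $cK\delta\sqrt n$, which is of order $K\sqrt{n/w}$. ∎
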